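# Noise Tolerance of Selective Sampling for the Perceptron Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The selective sampling Perceptron of Cesa-Bianchi, Gentile and Zaniboni requests the label of an instance of margin $r$ with probability $b/(b+|r|)$. It was designed to lose no accuracy against the Perceptron that sees every label. We ask whether it gains accuracy, and prove that it does. Suppose that the instances are isotropic log-concave and that an adversary corrupts a probability mass $\eta$ of the labels in each trial. Both the instance law and the corruption may adapt to the past. Then the unmodified algorithm, with any fixed $b$, has long-run mistake rate $O(\eta)$. The Perceptron that sees every label has rate $\Omega(\sqrt\eta)$, even under random noise. The form of the query rule is essential: among the rules $(b/(b+|r|))^\alpha$, only $\alpha=1$ achieves $O(\eta)$. For independent examples on the sphere we also obtain an explicit bound on the number of labels.

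## 1 Introduction

We study the effect of selective sampling on the accuracy of an on-line linear classifier when labels are noisy. Cesa-Bianchi, Gentile and Zaniboni [5, 6] showed that the Perceptron keeps its hinge-loss mistake bound, in expectation, if each label is requested with probability $b/(b+|r|)$, where $r$ is the current margin. In their Remark 1 they observe that the new bound could be the better one, because it involves only the trials where an update occurs. This suggests two questions about the algorithms themselves. *Does the coin make the Perceptron more accurate? If so, would another decreasing function of the margin do as well?*

We answer both questions in a model with well-spread instances and adversarial label noise of rate $\eta$. For the rules $(b/(b+|r|))^\alpha$, our bounds on the worst-case long-run mistake rate are as follows.

| Query rule | Mistake rate | Theorem |
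|---|---|---|
| $\alpha=0$ (all labels) | $\Omega(\sqrt\eta)$ | 3 |
| $0<\alpha<1$ | $\Omega(\eta^{1/(2-\alpha)})$ | 3 |
| $\alpha=1$ (the rule of [5]) | $O(\eta)$ | 1 |
| $1<\alpha<2$ | $\Omega(\eta^{2-\alpha})$ | 4 |
| $\alpha=2$ | $\Omega(1/\ln(1/\eta))$ | 4 |
| $\alpha>2$ | $\Omega(1)$ | 4 |

The exponent 1 is singled out by the dynamics of the weight vector's norm. An update at margin $r$ changes the squared norm by $1-2|r|$. Under the rule of [5], a confident mistake therefore lowers it by about a constant in expectation, however large the margin. The norm thus responds to the *number* of confident mistakes, and in turn it sets the width of the band where most queries fall. With slower decay, a few outliers keep the norm too small. With faster decay, a wrong hypothesis of large norm survives too long.

Error $O(\eta)+\varepsilon$ under isotropic log-concave distributions was first proved for an efficient algorithm by Awasthi, Balcan and Long [1], ten years after [5], using a sequence of shrinking bands. Staged Perceptron-like methods were given by Yan and Zhang [16] and by Shen [15], whose algorithm needs only $\tilde O(n/\varepsilon)$ instances in dimension $n$. Diakonikolas, Kontonis, Tzamos and Zarifis [10] reach the same error from $\tilde O(n/\varepsilon^4)$ examples, by gradient descent on a sigmoidal loss and a search over its width. All these analyses assume a fixed distribution.

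Our result shows that the algorithm of [5] already had this guarantee, from $O(n/\varepsilon^3)$ instances. It converges more slowly than [15], as the lower bound for the standard update in [9] leads one to expect. However, it uses no stages, projections, validation, or knowledge of $\eta$ and $\varepsilon$. Moreover, our bound holds when the adversary chooses a new distribution in each trial after seeing the current hypothesis. We know of no earlier $O(\eta)$ mistake rate for an efficient algorithm in this model.

That fewer labels can give a better classifier was observed empirically by Schohn and Cohn [14]. Mussmann and Liang [12] explain it by relating uncertainty sampling to descent on the zero-one loss, without a global guarantee. Raj and Bach [13] combine the rule of [5] with squared-hinge updates, and obtain bounds for noisy data that depend on the norm of a large-margin comparator. Inverse-margin weights are also used for Massart noise [7]. The residual error of the Perceptron on noisy labels is familiar from statistical mechanics [3, 4], whose methods have recently been used to optimize query schedules on noise-free data [8].

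## 2 Preliminaries, notation

Examples are pairs $(x,y)$ with $x\in\mathbb R^n\setminus\{0\}$, $n\ge2$, and $y\in\{-1,+1\}$. We put $\hat x=x/\|x\|$, $z=\sqrt n\,\hat x$ and $\mathrm{sgn}(0)=1$.

Our assumption on the instances is modelled on the conditions of [10]. A law of $x$ is *$K$-regular*, where $K\ge1$, if for every two-dimensional subspace $\Pi$ the projection $\zeta$ of $z$ onto $\Pi$ satisfies the following.

* **(R1)** For every sector $S\subseteq\Pi$ with apex $0$ and aperture $\varphi$, we have $\mathbb P(\zeta\in S,\ \|\zeta\|\ge1/K)\ge\varphi/K$ and $\mathbb E[(1+\|\zeta\|)\mathbf 1\{\zeta\in S\}]\le K\varphi$.
* **(R2)** For every unit $e\in\Pi$ and $h>0$, we have $\mathbb E[(1+\|\zeta\|^2)\mathbf 1\{|e^\top\zeta|\le h\}]\le Kh$.

Integrating (R2) over level sets gives, for every nonincreasing $\psi\ge0$,
$$\mathbb E\big[(1+\|\zeta\|^2)\,\psi(|e^\top\zeta|)\big]\le K\int_0^\infty\psi(h)\,dh. \tag{1}$$

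A *$(K,\eta)$-environment* fixes a unit vector $u$. In each trial it sees the whole past, including the learner's coins, and chooses a joint law for $(x_t,y_t)$. The instance marginal must be $K$-regular, and the probability of $y_t\ne\mathrm{sgn}(u^\top x_t)$ must be at most $\eta$. We write $M_T$ for the expected number of mistakes in $T$ trials, queried or not, and $Q_T$ for the expected number of queries. The letters $c,C$ denote positive constants that may change from line to line. They depend at most on $K$ and on the query rule, never on $n$, $T$ or $\eta$.

**Lemma 1** *There is an absolute constant $K$ such that all isotropic log-concave laws, and all laws with $\hat x$ uniform on the sphere, are $K$-regular.*

*Proof.* The uniform case follows from the Gaussian one. We use these facts from [11] and [2, Lemma 2]. Marginals of isotropic log-concave laws are isotropic log-concave. In dimension $k$, such a law has density at most $C_ke^{-c_k\|s\|}$ at every point $s$, and at least $c_k$ when $\|s\|\le1/9$.

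Take $\Pi$ to be the first coordinate plane, and put $x_\Pi=(x_1,x_2)$ and $\xi=\|x\|/\sqrt n$, so that $\zeta=x_\Pi/\xi$. We claim that for every measurable $\psi\ge0$,
$$\mathbb E\big[(1+\|x_\Pi\|^2+\xi^2+\|\zeta\|^2)\,\psi(x_\Pi)\big]\le C\int_{\mathbb R^2}\psi(s)e^{-c\|s\|}ds. \tag{2}$$
The first three terms need only marginals of dimension at most 3, since $\xi^2$ is the average of the $x_i^2$. If $n\le4$, then $\|\zeta\|^2\le4$. Otherwise choose $k\ge n/7$ disjoint triples $I_j\subseteq\{3,\dots,n\}$. The arithmetic–harmonic mean inequality gives $\xi^{-2}\le(7/k)\sum_j\|x_{I_j}\|^{-2}$. Now use the five-dimensional marginals and the local integrability of $\|\cdot\|^{-2}$ in $\mathbb R^3$. This proves (2).

Taking $\psi=\mathbf 1_S$ gives the upper bound in (R1), and also $\mathbb P(x_\Pi\in S,\ \xi>A)\le C\varphi/A^2$. Since $\mathbb P(x_\Pi\in S,\ \|x_\Pi\|\ge1/18)\ge c\varphi$, a large constant $A$ gives the lower bound. For (R2), take $e$ to be the first coordinate vector and apply (2) to the right side of
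$$(1+\|\zeta\|^2)\mathbf 1\{|x_1|\le h\xi\}\le(1+\|\zeta\|^2)\mathbf 1\{|x_1|\le h\}+(\xi^2+\|x_\Pi\|^2)\frac{h^2}{x_1^2}\mathbf 1\{|x_1|>h\}.\qquad\square$$

When $\hat x$ is uniform we also use some standard facts. The direction of $\zeta$ is uniform and independent of $\|\zeta\|$. Each coordinate of $z$ has second moment 1, and its density on $[-1,1]$ lies between a positive absolute constant and $1/2$. The distance $d$ from $\hat x$ to $\Pi$ satisfies $d^2=1-\|\zeta\|^2/n$ and, for $n\ge3$ and $\tau\in[0,1]$, $\mathbb P(d\le\tau)=\tau^{n-2}$.

## 3 The algorithm and its analysis

A *query rule* is a nonincreasing function $f:[0,\infty)\to[0,1]$. We call it *harmonic* if, for some $B\ge1$,
$$\frac1{B(1+r)}\le f(r)\le\frac B{1+r}\qquad\text{for all }r\ge0. \tag{3}$$
The first-order algorithm of [5] is Figure 1 with the harmonic rule $f(r)=b/(b+r)$. The standard Perceptron is the case $f\equiv1$.

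> **Parameter:** query rule $f$. **Initialization:** $v_0=0$.
>
> **For** $t=1,2,\dots$
> 1. Receive $x_t$, compute $r_t=v_{t-1}^\top\hat x_t$, and predict $\hat y_t=\mathrm{sgn}(r_t)$.
> 2. Request $y_t$ with probability $f(|r_t|)$, using a fresh coin.
> 3. If $y_t$ was requested and $y_t\ne\hat y_t$, set $v_t=v_{t-1}+y_t\hat x_t$. Otherwise set $v_t=v_{t-1}$.

Figure 1: The selective sampling Perceptron with a general query rule.

Within a trial we drop the index $t$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on the past, $\Delta$ for the change during the trial, and $f$ for $f(|r|)$. For the current vector $v$ let
$$\ell=\|v\|,\qquad R=\ell/\sqrt n,\qquad a=u^\top v,\qquad\theta=\text{the angle between $u$ and $v$},$$
with $\theta=0$ if $v=0$. Unless stated otherwise, $\Pi$ is a plane containing $u$ and $v$. Let $\mathcal M=\{\hat y\ne y\}$, $\mathcal N=\{y\ne\mathrm{sgn}(u^\top x)\}$ and $\mathcal W=\{\hat y\ne\mathrm{sgn}(u^\top x)\}$, and put $m=\mathbb P_t(\mathcal M)$. Note that $\mathcal M$ is the symmetric difference of $\mathcal W$ and $\mathcal N$.

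If $v\neq0$, then up to a null set $\mathcal W$ says that $\zeta$ lies in one of two opposite sectors of aperture $\theta$. At angle $\varphi\in(0,\theta)$ from the edge orthogonal to $v$,
$$|r|=R\|\zeta\|\sin\varphi,\qquad\ell\,|u^\top\hat x|=R\|\zeta\|\sin(\theta-\varphi). \tag{4}$$
Every update satisfies $\Delta\ell^2=1-2|r|$. Our first step shows that, on average, the scale $R$ does not exceed the inverse of the mistake probability by more than a constant factor.

**Lemma 2** *If $f$ satisfies the lower bound in (3), then in every $(K,\eta)$-environment*
$$\mathbb E\|v_T\|^3\le C\sqrt n\,T\qquad\text{and}\qquad\mathbb E\sum_{t\le T}R_tm_t\le CT.$$

*Proof.* If an update changes $\ell$ to $\ell'$, then $\Delta\ell^3=\lambda(1-2|r|)$, where $\lambda=(\ell^2+\ell\ell'+\ell'^2)/(\ell+\ell')\in[\ell,2\ell+1]$. Hence $\Delta\ell^3\le1+2\ell(1-|r|)$. By (3),
$$f\cdot(1-|r|)\le2\cdot\mathbf 1\{|r|\le3\}-\frac1{2B},$$
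and (R2) gives $\ell\,\mathbb P_t(|r|\le3)\le3K\sqrt n$. Therefore $\mathbb E_t\Delta\ell^3\le1+12K\sqrt n-\sqrt n\,Rm/B$. Summing over $t$ proves both claims. $\square$

We can now prove the main result.

**Theorem 1** *Let $f$ be harmonic, for example $f(r)=b/(b+r)$ with any $b>0$. In every $(K,\eta)$-environment and for every $T$,*
$$M_T\le C\big(\eta T+n^{1/3}T^{2/3}\big).$$

*Proof.* Fix a trial and put $J=\theta\min\{1,R\theta\}$. We first show that
$$\mathbb E_t\big[\min\{1,|r|\}\mathbf 1_{\mathcal M}\big]\le2KJ+\eta, \tag{5}$$
$$\mathbb E_t\big[f\,\ell\,|u^\top\hat x|\,\mathbf 1_{\mathcal M\setminus\mathcal N}\big]\ge c_1J-\eta,\qquad c_1=\frac1{64K^2B}, \tag{6}$$
$$\mathbb E_t\big[f\,\ell\,|u^\top\hat x|\,\mathbf 1_{\mathcal M\cap\mathcal N}\big]\le B\eta+C\sqrt{(m+\eta)\,\eta Rm}. \tag{7}$$
These are trivial for $v=0$, so assume $v\ne0$.

On $\mathcal W$, (4) gives $\min\{1,|r|\}\le(1+\|\zeta\|)\min\{1,R\theta\}$. Thus (5) follows from (R1) and $\mathcal M\subseteq\mathcal W\cup\mathcal N$.

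For (6), consider the part of $\mathcal W$ where $\theta/4\le\varphi\le\theta/2$ and $\|\zeta\|\ge1/K$. After removing $\mathcal N$, it has probability at least $\theta/(4K)-\eta$. On it, $\ell|u^\top\hat x|\ge|r|\ge R\theta/(8K)$. Since $f\cdot|r|\ge\min\{1,|r|\}/(2B)$, the integrand there is at least $\min\{1,R\theta\}/(16KB)$.

For (7), the bound $\|u-v/\ell\|\le\theta$ gives $\ell|u^\top\hat x|\le|r|+R\theta\|\zeta\|$. The first term contributes at most $B\eta$, because $f\cdot|r|\le B$. By (1) and (3),
$$\mathbb E_t[f^2\|\zeta\|^2]\le KB^2/R. \tag{8}$$
We apply the Cauchy–Schwarz inequality to the noisy region, as in [10]. The second term then contributes at most $C\theta\sqrt{R\min\{m,\eta\}}$. Finally, $\theta\le K\,\mathbb P_t(\mathcal W)\le K(m+\eta)$ and $(m+\eta)\min\{m,\eta\}\le2m\eta$. This proves (7).

We now construct a potential whose drift pays for all mistakes. By (3), $f\cdot(1-2|r|)\ge1/B-3B\min\{1,|r|\}$. So (5) gives, with $C_1=6KB$,
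$$\mathbb E_t\Delta\ell^2\ge m/B-C_1J-3B\eta. \tag{9}$$
To cancel the term in $J$, put $\delta=c_1/(2C_1B^2)\le1$ and define, on $\mathbb R\times[0,\infty)$,
$$G(a,\ell)=a+\int_0^a\max\{|\tau|,\delta\ell\}\,d\tau .$$

In an update, first change $a$ by $\sigma=y\,u^\top\hat x\in[-1,1]$ with $\ell$ held fixed. The integrand is 1-Lipschitz, so $G$ changes by at least $\sigma+\omega\sigma-\sigma^2/2$, where $\omega=\max\{|a|,\delta\ell\}\in[\delta\ell,\ell]$. Outside $\mathcal N$ we have $\sigma\ge0$, and this is at least $\delta\ell|\sigma|$. On $\mathcal N$ it is at least $-\ell|\sigma|-3/2$.

Next change $\ell$. Since $|\partial G/\partial\ell|\le\delta^2\ell$, this costs at most $\delta^2|\Delta\ell^2|/2\le\delta^2(1+|r|)$. Using (6), (7) and $f\cdot(1+|r|)\le B$, we get
$$\mathbb E_t\Delta G\ge\delta c_1J-\delta^2Bm-C\eta-C\sqrt{(m+\eta)\,\eta Rm}. \tag{10}$$

Let $F=\ell^2+C_1G/(c_1\delta)$. In (9) and (10) the terms in $J$ now cancel, and the choice of $\delta$ leaves
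$$\mathbb E_t\Delta F\ge\frac m{2B}-C\eta-C\sqrt{(m+\eta)\,\eta Rm}\ \ge\ \frac m{4B}-C\eta\,(1+Rm).$$
The last step is the arithmetic–geometric mean inequality. Initially $F=0$, and always $F\le C(1+\ell^2)$. Summing gives
$$M_T\le C\Big(1+\mathbb E\|v_T\|^2+\eta T+\eta\,\mathbb E\sum_{t\le T}R_tm_t\Big).$$
By Lemma 2, the last term is at most $C\eta T$, and $\mathbb E\|v_T\|^2\le(\mathbb E\|v_T\|^3)^{2/3}\le Cn^{1/3}T^{2/3}$. $\square$

We turn to the number of labels, which [5] expresses in terms of the algorithm's own margins. An explicit bound requires a converse to Lemma 2. We prove one in the *spherical model*: the examples are i.i.d., $\hat x$ is uniform, the labels are arbitrary, $u$ is a unit vector of least error, and $\eta$ is its error. Put
$$\rho=\frac1{1+R},\qquad Y=\frac{\sqrt n}{d}\,\mathbf 1\{d<1/4\},$$
where $d$ is the distance from $\hat x$ to $\Pi$. For $n\ge4$ we have $\mathbb E_tY=\sqrt n\,\frac{n-2}{n-3}\,4^{3-n}\le C2^{-n}$.

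**Lemma 3** *In the spherical model with $n\ge4$ and $\eta\le1/4$, every rule with $f(4)>0$ satisfies*
$$\mathbb E\sum_{t\le T}\rho_t\le C\Big(n+M_T+\mathbb E\sum_{t\le T}\mathbb E_t\big[f\,(\|\zeta\|+Y)\,\mathbf 1_{\mathcal M}\big]\Big).$$

*Proof.* If $v=0$, the prediction is constant, so $m\ge1/2-\eta$ and $\rho\le4m$. If $v\ne0$, optimality of $u$ gives $\mathbb P_t(\mathcal W\setminus\mathcal N)\ge\mathbb P_t(\mathcal W)/2=\theta/(2\pi)$. In particular, $R\theta>1$ implies $\rho\le\theta\le2\pi m$.

It remains to treat trials with $v\ne0$ and $R\theta\le1$. Each of the events $\|\zeta\|>4$ and $d^2<1/8$ has probability at most $1/8$ and is independent of $\mathcal W$. Also, $|r|\le4$ on $\mathcal W\cap\{\|\zeta\|\le4\}$. Hence in such a trial
$$\mathbb P_t\big(\text{an update occurs and }d^2\ge1/8\big)\ge f(4)\,\theta/(4\pi). \tag{11}$$
Let $w=v-au$, so that $\|w\|\le\sqrt n\,R\theta$. Call the trial *moving* if $\|w\|\ge1/4$ and *stalled* otherwise.

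After any update, the new vector $w'$ has a component of length $d$ orthogonal to $\Pi$. Its component in $\Pi$ has length at least $\|w\|-\|\zeta\|/\sqrt n$. Since $\|w'\|\le\|w\|+1$, it follows that
$$\|w'\|\ge d,\qquad\|w'\|\ge\|w\|-\frac{\|\zeta\|}{\sqrt n}+\frac{d^2}{2\|w\|+2}.$$
In a moving trial, $\sqrt n\,\theta/(\|w\|+1)\ge1/(5R)\ge\rho/5$. By (11), every trial therefore satisfies
$$\sqrt n\,\mathbb E_t\Delta\|w\|\ge c\rho\,\mathbf 1\{\text{moving}\}-\mathbb E_t[f\|\zeta\|\mathbf 1_{\mathcal M}].$$
Since $\|v_T\|^2$ is at most the number of mistakes, $\sqrt n\,\mathbb E\|w_T\|\le\sqrt{nM_T}\le n+M_T$. Summing bounds the contribution of the moving trials.

A stalled state is entered by an update with $d\le\|w'\|<1/4$, and it lasts until the next update. Let $R',\theta'$ be its parameters. By (11) its expected duration is at most $C/\theta'$. Its expected contribution to $\sum_t\rho_t$ is thus at most $C/(R'\theta')\le C\sqrt n/\|w'\|\le CY$. We charge this to the update that entered it. $\square$

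**Theorem 2** *Let $f$ be harmonic and put $\varepsilon=\min\{1,\ \eta+(n/T)^{1/3}+2^{-n}\}$. In the spherical model,*
$$Q_T\le C\,T\,\varepsilon\ln(e/\varepsilon).$$

*Proof.* We may assume $n\ge4$, $\eta\le1/4$ and $T\ge n$, since otherwise $\varepsilon\ge1/8$. By (8) and $\mathbb E_t\|\zeta\|^2=2$, we have $\mathbb E_t[f^2\|\zeta\|^2]\le C\rho$. Hence $\mathbb E_t[f\|\zeta\|\mathbf 1_{\mathcal M}]\le C\sqrt{m\rho}$. Insert this in Lemma 3 and absorb the factor $\sqrt\rho$ into the left side by the arithmetic–geometric mean inequality. With Theorem 1 we obtain
$$\mathbb E\sum_{t\le T}\rho_t\le C(n+M_T+2^{-n}T)\le C\varepsilon T.$$
By the density bound for a coordinate of $z$, the query probability is at most $B\int_0^1(1+Rh)^{-1}dh\le C\rho\ln(e/\rho)$. This function of $\rho$ is increasing and concave on $(0,1]$, so Jensen's inequality finishes the proof. $\square$

**Remark 1** *For i.i.d. examples, a hypothesis drawn uniformly from $v_0,\dots,v_{T-1}$ has expected error $M_T/T$. This gives the agnostic learning guarantee stated in the introduction. Theorem 1 also bounds the expected number of updates, the subject of the second open question in [5]. In our model the long-run update rate is $O(\eta)$, whereas Theorem 3 below gives $\Omega(\sqrt\eta)$ for the standard Perceptron.*

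**Remark 2** *Theorem 2 fails for the second-order algorithm of [5]. Let $p_t$ be its query probability. Inequality (6) of [5] with comparison vector zero, followed by the determinant bound given there, says that the sum of $b(1/p_t-1)$ over update trials is at most $\frac n2\ln(1+T/n)$. The expectation of this sum is $b$ times the expected number of unqueried mistakes. If labels are flipped independently with probability $\eta\in(0,1/2]$, each unqueried trial is a mistake with probability at least $\eta$. That algorithm therefore skips at most $n\ln(1+T/n)/(2b\eta)$ labels in expectation.*

## 4 Comparison with other query rules

We first consider rules that decay more slowly than $1/r$. They include requesting all labels and requesting labels at a constant rate, the two baseline rules in the experiments of [5].

**Theorem 3** *Let $f$ satisfy the lower bound in (3). Let $n\ge4$, let the $\hat x_t$ be independent and uniform, and let the labels of $u$ be flipped independently with probability $\eta\in(0,1/4]$. Then for all $T\ge n/\eta$,*
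$$M_T/T\ge c\sqrt{\eta\,f(C/\eta)}.$$
*In particular, the mistake rate is not $O(\eta)$ if $rf(r)$ is unbounded. For $f(r)=(b/(b+r))^\alpha$ with $0\le\alpha<1$, we have $M_T/T\ge c\,\eta^{1/(2-\alpha)}$.*

*Proof.* Put $\mu=M_T/T$. Given the past and the instance, a mistake has probability at least $\eta$. So $m\ge\eta$ and $n\le M_T$. The event $\mathcal M$ depends only on the direction of $\zeta$ and on the label flip, so it is independent of $\|\zeta\|+Y$. Thus $\mathbb E_t[f(\|\zeta\|+Y)\mathbf 1_{\mathcal M}]\le Cm$.

Draw $t$ uniformly from $\{1,\dots,T\}$. Lemmas 3 and 2 give $\mathbb E\rho_t\le C_2\mu$ and $\mathbb ER_t\le C_2/\eta$ for a constant $C_2$. If $\mu>1/(8C_2)$, there is nothing to prove. Otherwise Markov's inequality shows that, with probability at least $1/2$,
$$\frac1{8C_2\mu}\le R_t\le\frac{4C_2}\eta .$$
A coordinate of $z$ has absolute value in $[1/4,2]$ with probability at least $1/2$. Hence $|r_t|$ lies in an interval $[c/\mu,\,C/\eta]$ with probability at least $1/4$. Let $g$ be the infimum of $rf(r)$ over this interval. Then
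$$0\le\mathbb E\|v_T\|^2=\mathbb E\sum_{t\le T}\mathbb E_t\big[f\cdot(1-2|r|)\mathbf 1_{\mathcal M}\big]\le T(\mu-\eta g/2).$$
Monotonicity of $f$ gives $g\ge(c/\mu)f(C/\eta)$, which proves the first claim. For the power rule, $rf(r)$ is increasing, so $g\ge c\mu^{\alpha-1}$ and $\mu^{2-\alpha}\ge c\eta$. $\square$

Rules that decay quickly fail for a different reason. The environment can wait until the norm is large, and then control the hypothesis through a thin band around its boundary.

**Theorem 4** *Let $f(1)>0$ and $\int_0^\infty f<\infty$, and put $H(s)=\int_0^srf(r)\,dr$. For all $n\ge2$ and $\eta\in(0,1/8]$, there is an environment with independent uniform instances and noise at most $\eta$ per trial in which*
$$\liminf_{T\to\infty}M_T/T\ge c/H(C/\eta).$$

A monotone integrable $f$ has $rf(r)\to0$, so $H(s)=o(s)$ and this rate is never $O(\eta)$. Evaluating $H$ gives the last three rows of the table in Section 1. For a threshold rule $\mathbf 1\{r\le h\}$ with $h\ge1$, the rate stays bounded away from zero as $\eta\to0$.

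*Proof.* Let $\Lambda=A/\eta$, where $A\ge20$ is a large constant depending on $f$. No other constant in the proof depends on $A$. The environment alternates between *growth* phases, which end when $R\ge\Lambda$, and *steering* phases, which end when $R<\Lambda/2$. It starts with growth.

*Growth.* Put $c_0=f(1)/36$, $\theta_0=c_0/\Lambda$ and $\Phi=\ell^2+2\Lambda\sqrt n\,a$. An update gives $\Delta\Phi=1-2|r|+2\Lambda\,y\,u^\top z$. We choose the labels so that
$$\mathbb E_t\Delta\Phi\ge c/\Lambda. \tag{12}$$

If $v=0$ or $\theta\ge\theta_0$, the environment labels by $u$. For $v=0$, (12) is immediate. For $\theta\ge\theta_0$, condition on $\mathcal W$ and on $\|\zeta\|$, so that the angle $\varphi$ in (4) is uniform on $(0,\theta)$. Since $R<\Lambda$, an update has
$$\Delta\Phi\ge1+2R\|\zeta\|\big(\sin(\theta-\varphi)-\sin\varphi\big).$$
Pair $\varphi$ with $\theta-\varphi$. As $f$ is nonincreasing, the second term weighted by $f(R\|\zeta\|\sin\varphi)$ has nonnegative mean. So $\mathbb E_t\Delta\Phi\ge\mathbb E_t[f\mathbf 1_{\mathcal W}]$. Restricting to $\varphi\le\theta_0$ and $\|\zeta\|\le2$, where $|r|\le1$, bounds this below by $f(1)\theta_0/(2\pi)$.

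If $v\ne0$ and $\theta<\theta_0$, the environment sets $y=-\hat y$ whenever $\zeta$ is within angle $\theta_0$ of the line $v^\perp\cap\Pi$. Elsewhere it labels by $u$. The former event contains $\mathcal W$, so it is exactly $\mathcal M$, and its probability is $2\theta_0/\pi\le\eta$. On it, $|r|\le c_0\|\zeta\|$ and an update has $\Delta\Phi\ge1-6c_0\|\zeta\|$. Therefore
$$\mathbb E_t\Delta\Phi\ge\frac{2\theta_0}\pi\Big(\frac{f(1)}2-6\sqrt2\,c_0\Big)\ge\frac{f(1)\theta_0}{2\pi}.$$
This proves (12).

*Steering.* Fix a unit vector $u'\perp u$. The band $|r|\le\eta R$ has probability at most $\eta$, and $\eta R\ge A/2>1$. Outside the band the environment labels by $u$. Inside it, the environment labels by $u'$ if $1/2\le|r|\le1$, and sets $y=\hat y$ otherwise. All updates have $|r|\ge1/2$, so $\ell$ never increases, and $\Lambda/2\le R\le\Lambda+1$ in every steering trial.

The norm decreases slowly. Splitting at $|r|=R$ and using $R^2f(R)\le2H(R)$, we have
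$$-\mathbb E_t\Delta\ell^2\le2\,\mathbb E_t[f\cdot|r|]\le2\Big(\frac{H(R)}R+Rf(R)\Big)\le\kappa,\qquad\kappa=\frac{12H(2\Lambda)}\Lambda. \tag{13}$$

Now let $\Psi=\sqrt n\,u'^\top v$. Updates inside the band never decrease $\Psi$. Suppose that $\theta\le\pi/4$, and write $u'=\beta_1v/\ell+\beta_2e$ with $e\perp v$ a unit vector and $\beta_2\ge1/\sqrt2$. The event $1/2\le r\le1$ has probability at least $c/\Lambda$. Given such an $r$, the component of $z$ orthogonal to $v$ is uniform on a sphere of radius at least $\sqrt{n-1}$. So $e^\top z\le-1/2$ with conditional probability at least $1/4$. In that case $u'^\top z\le1/R-1/(2\sqrt2)\le-1/4$. The prediction is then wrong, and with probability at least $f(1)$ an update increases $\Psi$ by at least $1/4$. The band thus contributes at least $c_2/\Lambda$ to $\mathbb E_t\Delta\Psi$, for a constant $c_2>0$.

For any $\theta$, apply (1) in a plane containing $v$ and $u'$. Updates outside the band lower $\Psi$ in expectation by at most
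$$K\int_0^\infty f\big(R\max\{h,\eta\}\big)\,dh\le\frac{2K}R\int_{\eta R/2}^\infty f\le\frac{4K}\Lambda\int_{A/4}^\infty f .$$
For large $A$ this is at most $c_2/(4\Lambda)$. Hence
$$\mathbb E_t\Delta\Psi\ge\frac{c_2}\Lambda\Big(\mathbf 1\{\theta\le\pi/4\}-\frac14\Big). \tag{14}$$

*Counting trials.* Among the first $T$ trials, let $T_g$ and $T_s$ be the expected numbers of growth and steering trials. Let $T_s'$ be the expected number of steering trials with $\theta\le\pi/4$, and let $k$ be the expected number of completed steering phases. Always $|\Phi|\le Cn\Lambda^2$ and $|\Psi|\le Cn\Lambda$, and each completed steering phase lowers $\ell^2$ by at least $3n\Lambda^2/4$. Summing (12), (13) and (14) over their phases gives
$$T_g\le Cn\Lambda^3(k+1),\qquad\tfrac34n\Lambda^2k\le\kappa T_s,\qquad T_s'\le\tfrac14T_s+Cn\Lambda^2(k+1).$$
Consequently, writing $O(1)$ for terms independent of $T$,
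$$T_g\le CH(2\Lambda)\,T_s+O(1),\qquad T_s'\le(\tfrac14+C\kappa)\,T_s+O(1).$$
Since $H(s)=o(s)$ and $\Lambda\ge A$, a large $A$ also ensures $C\kappa\le1/4$. A trial with $\theta>\pi/4$ has $m\ge1/4-\eta\ge1/8$, so $M_T\ge T_s/16-O(1)$. Finally, $H(2\Lambda)\ge f(1)/2$ gives $T=T_g+T_s\le CH(2A/\eta)\,T_s+O(1)$. The theorem follows. $\square$

## 5 Conclusions and open problems

We have shown that the randomized rule of [5] improves the accuracy of the Perceptron while saving labels. It lowers the worst-case mistake rate from $\Omega(\sqrt\eta)$ to $O(\eta)$ without tuning. This is optimal up to a constant factor, since random label flips force rate $\eta$ on every algorithm. No other power of the rule has this property.

Three questions remain. (1) Our theorems do not cover non-integrable rules slightly below $1/r$, such as those decaying like $1/(r\ln r)$. Where exactly does the rate $O(\eta)$ cease to hold? (2) The environment of Theorem 4 follows the learner's hypothesis. Do quickly decaying rules also fail on i.i.d. examples? (3) Theorem 1 limits the noise in each trial. What is the mistake rate of the algorithm of [5] when only the total amount of noise is limited, so that it can arrive in bursts?
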